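# Batch-Shuffle-Execute: On the Latency Cost of Randomly Ordering Conflicting Transactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering the transactions of a block can speed up its parallel execution. Reordering them at random also limits sandwich attacks. Hay and Friedman's results imply that these two goals are compatible when all transactions take the same time. We determine how incompatible they become otherwise.

We use their model, with known conflicts, known execution times and unboundedly many cores. A random schedule is *ε-fair* if, among any three pairwise conflicting transactions, each is the middle one with probability at most $1/3+\varepsilon$. In the worst case over blocks of $n$ transactions, ε-fairness raises the expected latency above the optimum by a factor of $\Theta(\min\{\varepsilon^{-1/2},\log n\})$, for $0\le\varepsilon\le1/4$. If every transaction accesses at most $k$ objects, for a fixed $k\ge2$, the factor is $\Theta(\log\log\min\{1/\varepsilon,n\})$. Ordering every clique of conflicts uniformly costs $(1+o(1))\log_2 n$, and it costs $\Theta(\log n)$ even for two-account transfers. The lower bounds apply to all distributions over graph schedules. The upper bounds do not count the time needed to compute the schedule.

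## 1 Introduction

Validators can execute a block on many cores, provided that they agree on the order of conflicting transactions. In the Batch-Schedule-Execute paradigm of Hay and Friedman [7], consensus fixes only the contents of the block. A scheduler then picks the order so as to minimize latency. They note a further advantage: the block's creator loses some of its control over that order.

This control matters because of *sandwich attacks*, in which an attacker places one transaction before a victim's trade and another after it [13]. A fixed scheduling rule offers limited protection, since the creator can evaluate it in advance. A known defense is to draw the order from a common random seed that is revealed after the block is fixed [1, 8]. The replicas still agree, and a given victim falls between two given transactions with probability $1/3$.

For homogeneous transactions this defense is free, since every ordering of the colors of a minimal coloring is optimal [7]. For heterogeneous transactions, Hay and Friedman give a block in which reordering the colors adds 89% to the latency. This leaves open how large the loss can be, and whether a scheduler that avoids colorings can escape it.

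The difficulty is visible with two accounts. One transaction of length $1$ updates the first account, and $N$ transactions of length $1/N$ update the second. Add many more transfers between the accounts, of negligible total length. Running the transfers last gives latency close to $1$. In a random order, the transfers are scattered among the other transactions, and each one synchronizes the two accounts. The latency is then close to $2$.

We show that a fair scheduler cannot avoid this effect, and we find how far it can accumulate.

**Summary of Contributions.** The table gives the least achievable ratio of expected latency to optimal latency, in the worst case over blocks of at most $n$ transactions. Here $0<\varepsilon\le1/4$, logarithms are binary, and *uniform* means that every set of pairwise conflicting transactions is ordered uniformly at random.

| Blocks | ε-fair | 0-fair | Uniform |
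|---|---|---|---|
| Homogeneous (from [7]) | $1$ | $1$ | $1$ |
| At most $k$ objects per transaction, fixed $k\ge2$ | $\Theta(\log\log\min\{1/\varepsilon,n\})$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ |
| Arbitrary | $\Theta(\min\{\varepsilon^{-1/2},\log n\})$ | $\Theta(\log n)$ | $(1+o(1))\log n$ |

1. We prove a tight trade-off between fairness and latency for arbitrary blocks (Theorem 4).
2. We show that bounded read/write sets make exact fairness exponentially cheaper, though its cost is still unbounded (Theorem 8).
3. We determine the cost of uniformity, with its leading constant for arbitrary blocks (Theorem 14). It follows that the worst-case gap between the batch schedules and the graph schedules of [7] is $(1+o(1))\log n$ (Corollary 15).

**Paper Roadmap.** §2 defines the model, and §3 proves the main tool for the lower bounds. Arbitrary blocks are treated in §4, bounded read/write sets in §5, and uniformity in §6. We review related work in §7 and close with a discussion in §8. Two technical proofs appear in Appendix A.

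## 2 Background

### 2.1 Graph Schedules

Each transaction $t$ has known read and write sets and a positive rational *length* $\ell(t)$. Scaling gives the integer lengths of [7]. Two transactions *conflict* if one writes an object that the other accesses. A *clique* is a set of pairwise conflicting transactions, and a *triangle* is a clique of size three. Every graph is a conflict graph: take one object per edge, written by both endpoints.

A block is *$k$-bounded* if each transaction accesses at most $k$ objects. A *transfer* reads and writes two objects, called accounts, and accesses nothing else.

A *schedule* is a directed acyclic graph on the transactions in which every conflicting pair is joined by a directed path. We write $s\prec t$ if a path leads from $s$ to $t$, and then call $s$ and $t$ *comparable*. The *latency* $\mathrm{Lt}$ is the largest total length of the transactions on a path. Its minimum over all schedules is $\mathrm{OPT}$.

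A total order defines a schedule by directing every conflict forward. A *timetable* of span $T$ assigns each $t$ an open interval of length $\ell(t)$ in $(0,T)$, with conflicting transactions receiving disjoint intervals.

**Observation 1.**

- (a) Pairwise comparable transactions lie on one path, so their total length is at most $\mathrm{Lt}$.
- (b) Reversing a total order preserves its latency, and deleting transactions does not increase it. The latency of a concatenation of orders is at most the sum of their latencies.
- (c) A schedule of latency $T$ gives a timetable of span $T$, by starting everything as early as possible. A timetable of span $T$ gives a total order of latency at most $T$, by sorting the start times.

### 2.2 Lotteries

A *lottery* is a probability distribution over the schedules of a given block. Its *slowdown* is $\mathbb E[\mathrm{Lt}]/\mathrm{OPT}$, which is always at least $1$. Every schedule orders each clique totally, so each triangle has a *middle* member.

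**Definition 2 (Fairness).** A lottery is *ε-fair* if each member of each triangle is its middle with probability at most $1/3+\varepsilon$. It is *uniform* if it induces the uniform distribution on the orders of each clique.

A uniform lottery is 0-fair. Reversing the whole schedule with probability $1/2$ costs nothing. After this step, an ε-fair lottery orders each conflicting pair evenly, and it gives each order of a triangle probability at most $1/6+\varepsilon/2$. Conversely, the latter bound implies ε-fairness. Thus it does not matter whether the attacker needs its two transactions in a particular order.

Let $\rho(n,\varepsilon)$ be the supremum, over blocks of at most $n$ transactions, of the least slowdown of an ε-fair lottery. Define $\rho^{u}(n)$ likewise for uniform lotteries. A subscript $k$ restricts the supremum to $k$-bounded blocks. We read $1/0$ as $\infty$.

## 3 Short Transactions as Barriers

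Let $Z$ be a clique, and let $t\notin Z$ conflict with all of $Z$. The *gap* of $t$ in $Z$ is the number of $z\in Z$ with $z\prec t$. Two transactions in different gaps are comparable even if they do not conflict, because a member of $Z$ lies between them.

Fairness constrains only triples, but it already prevents a large clique from crowding into a few gaps.

**Lemma 3 (Barriers).** Let $X$ and $Z$ be disjoint sets whose union is a clique, with $1\le m=|X|\le|Z|$. Draw a schedule from an ε-fair lottery and select $K$ gaps of $Z$. Both $K$ and the selection may depend on the schedule. The expected fraction of $X$ in the selected gaps is at most
$$(\mathbb E K)^{2/3}\,(36\varepsilon+10/m)^{1/3}.$$

*Proof.* Fix $y\in X$. For $a\in X\cup Z$, let $\sigma(a)$ be $1$ if $a\prec y$, $-1$ if $y\prec a$, and $0$ if $a=y$. Let $A_y$ and $B_y$ be the averages of $\sigma$ over $X$ and over $Z$.

The three middle probabilities of a triangle sum to $1$, so each lies in $[1/3-2\varepsilon,\,1/3+\varepsilon]$. For distinct $a,b,y$ this gives
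$$\mathbb E[\sigma(a)\sigma(b)]=1-2\Pr[y\text{ is the middle}]\in[1/3-2\varepsilon,\ 1/3+4\varepsilon].$$
Expanding the averages shows that $\mathbb E A_y^2$ and $\mathbb E B_y^2$ are at most $1/3+4\varepsilon+1/m$, and that $\mathbb E[A_yB_y]\ge1/3-2\varepsilon-1/(3m)$. Hence
$$\mathbb E(A_y-B_y)^2\le12\varepsilon+3/m.\tag{1}$$

Now fix the schedule and consider a gap containing $s$ members of $X$. On these members $B_y$ is constant, while $A_y$ forms an arithmetic progression with difference $2/m$. The sum of $(A_y-B_y)^2$ over them is therefore at least $(s^3-s)/(3m^2)$. If $\mu_i$ is the fraction of $X$ in gap $i$, then
$$\frac1m\sum_{y\in X}(A_y-B_y)^2\ge\frac13\Big(\sum_i\mu_i^3-\frac1{m^2}\Big).$$
Together with (1), this gives $\mathbb E\sum_i\mu_i^3\le36\varepsilon+10/m$.

By Hölder's inequality, any $K$ gaps contain at most a fraction $K^{2/3}(\sum_i\mu_i^3)^{1/3}$ of $X$. Applying Hölder's inequality again, to the expectation, proves the lemma. ∎

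## 4 Arbitrary Blocks

**Theorem 4.** For $n\ge3$ and $0\le\varepsilon\le1$, we have $\rho(n,\varepsilon)=\Theta(\min\{\varepsilon^{-1/2},\log n\})$, with absolute constants.

### 4.1 Two Lotteries

The first lottery is an inverse riffle shuffle [4] with random reversals of the piles.

**Lemma 5.** For every integer $q\ge1$, every block has a $2/(3q^2)$-fair lottery whose latency never exceeds $q\cdot\mathrm{OPT}$.

*Proof.* Take an optimal total order. Give the transactions independent uniform labels in $\{1,\dots,q\}$, splitting the order into $q$ piles. Reverse each pile independently with probability $1/2$, and concatenate the piles by label. Observation 1(b) bounds the latency.

Consider a triangle. Given that its labels are distinct, its order is uniform. Given that exactly two labels agree, each pair is equally likely to be the agreeing one. The middle belongs to that pair, and the reversal makes its two members equally likely. In both cases each middle probability is $1/3$. The remaining case has probability $q^{-2}$. ∎

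The second lottery orders the classes of a proper coloring uniformly at random, which is uniform on every clique. Its latency is at most the coloring's *batch latency* [7]: the sum, over the classes, of the largest length in the class.

**Lemma 6.** Every block of $n$ transactions has a coloring of batch latency at most $\log(n+1)\cdot\mathrm{OPT}$.

*Proof.* Scale so that $\mathrm{OPT}=1$, and take an optimal timetable. For $a\ge1$, the points of *level* $a$ are the $2^{a-1}$ odd multiples of $2^{-a}$ in $(0,1)$. Color each transaction by a point of least level in its interval. This coloring is proper.

An interval colored at level $a$ contains no multiple of $2^{1-a}$, so its length is at most $2^{1-a}$. At most $n$ colors are used. The batch latency is thus at most the sum of the first $n$ terms of $1,\frac12,\frac12,\frac14,\frac14,\frac14,\frac14,\dots$. Write $n+1=2^h(1+x)$ with $h$ an integer and $0\le x<1$. The sum is $h+x\le\log(n+1)$. ∎

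### 4.2 The Lower Bound

Let $b=16^3$. The *tree block* of depth $L$ has a transaction for each node of the complete $b$-ary tree of depth $L$. A node at depth $j$ has length $b^{-j}$. Two nodes conflict unless one is an ancestor of the other. We add a clique $Z$ of $b^L$ transactions of length $b^{-L}$, each conflicting with every node.

The block has at most $3b^L$ transactions. Run each node in its $b$-adic subinterval of $(0,1)$, and run $Z$ afterwards. This shows that $\mathrm{OPT}\le2$.

**Lemma 7.** Every ε-fair lottery for the tree block satisfies
$$\mathbb E[\mathrm{Lt}]\ge\min\Big\{\frac{L+1}4,\ \frac1{20\sqrt\varepsilon}\Big\}.$$

*Proof.* Call a node *fresh* if no proper ancestor shares its gap in $Z$. Fresh nodes in one gap conflict, and nodes in different gaps are comparable. So the total length of the fresh nodes is at most $\mathrm{Lt}$.

Let $v_0,\dots,v_L$ be a uniformly random root-to-leaf path, independent of the schedule. Let $\kappa$ be the expected number of distinct gaps on it. A node's length equals its probability of being on the path, so
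$$\kappa=\sum_{j=0}^L\Pr[v_j\text{ is fresh}]\le\mathbb E[\mathrm{Lt}].$$

Let $r$ be the least positive integer with $b^{-r}\le\varepsilon$, taking $r=\infty$ if $\varepsilon=0$. Given $v_{j-a}$, the node $v_j$ is uniform in a clique of $b^a$ descendants. We apply Lemma 3 to such cliques in two ways.

*Near ancestors.* Let $1\le a<r$ and $a\le j$, and select the gap of $v_{j-a}$. Since $\varepsilon<b^{-a}$, the node $v_j$ lies in this gap with probability at most $(46b^{-a})^{1/3}$. The sum over $a$ is at most $46^{1/3}/15<1/4$.

*Far ancestors.* If $j\ge r$, condition on $v_{j-r}$ and select the gaps of $v_0,\dots,v_{j-r}$. Averaged over $v_{j-r}$, their expected number is at most $\kappa$. By Lemma 3 and the concavity of $x^{2/3}$, the node $v_j$ lies in one of them with probability at most $(46\varepsilon\kappa^2)^{1/3}$.

Every node is fresh or shares a gap with a near or far ancestor. Averaging over $j$ gives
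$$1\le\frac{\kappa}{L+1}+\frac14+(46\varepsilon\kappa^2)^{1/3}.$$
Thus either $\kappa\ge(L+1)/4$ or $368\,\varepsilon\kappa^2>1$. ∎

*Proof of Theorem 4.* For the upper bound, use the better of Lemma 6 and, if $\varepsilon>0$, Lemma 5 with $q=\lceil\varepsilon^{-1/2}\rceil$. For the lower bound, use Lemma 7 with $L=\lfloor\log_b(n/3)\rfloor$. ∎

## 5 Bounded Read/Write Sets

**Theorem 8.** Fix $k\ge2$. For $n\ge4$ and $0\le\varepsilon\le1/4$,
$$\rho_k(n,\varepsilon)=\Theta(\log\log\min\{1/\varepsilon,n\}),$$
with constants depending only on $k$. The lower bound holds for blocks of transfers.

### 5.1 Blocks of Transfers

We extend the example of §1 to accounts $o_1,\dots,o_L$. Given $N_1,\dots,N_L$ and $M$, the *transfer block* consists of the following sets:

- For each $j$, a set $X_j$ of $N_j$ transfers of length $1/N_j$. Each is between $o_j$ and an account used by no other transfer.
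- For each $i<j$, a set $Z_{ij}$ of $M$ transfers of length $1/(ML^2)$ between $o_i$ and $o_j$.

The sets $X_j$ can run side by side, followed by everything else, so $\mathrm{OPT}\le2$.

Both $X_i\cup Z_{ij}$ and $X_j\cup Z_{ij}$ are cliques. Call a member of $X_j$ *shadowed* if, for some $i<j$, it shares its gap in $Z_{ij}$ with a member of $X_i$. The unshadowed members of all the sets $X_j$ are pairwise comparable. If $f_j$ is the shadowed fraction of $X_j$, then
$$\mathrm{Lt}\ge\sum_{j=1}^L(1-f_j).\tag{2}$$

*Proof of the lower bound in Theorem 8.* Let $m=\min\{1/\varepsilon,n\}$. We may assume that $m\ge256$. Put $N_1=16$ and $N_{j+1}=N_j^5$. Take the largest $L$ with $N_L^2\le m$, and let $M=N_L$. Then $L=\Omega(\log\log m)$, and the block has at most $L^2N_L\le n$ transactions.

The set $X_i$ occupies at most $N_i$ gaps of $Z_{ij}$, and $\varepsilon\le1/N_j$. For $j\ge2$, Lemma 3 gives
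$$\mathbb E f_j\le\sum_{i<j}N_i^{2/3}(46/N_j)^{1/3}\le\frac{2\cdot46^{1/3}}{N_{j-1}}<\frac12.$$
Also $f_1=0$. By (2), the slowdown is at least $L/4$. ∎

### 5.2 Placements

For the upper bound, scale so that $\mathrm{OPT}=1$. Every length is then at most $1$, and the writers of any object have total length at most $1$. We split the transactions into bands by length and place each band independently.

**Definition 9 (Placement).** A *placement* of a set $U$ of transactions is a random partition of $U$ into totally ordered *groups*, with almost surely distinct *positions* in $[0,1]$. For each $t\in U$, the position $x_t$ of its group must be uniform on $[0,1]$. Transactions are ordered by position, and then by their order within the group. The *cost* is the expected sum of the groups' latencies.

A *test* is either a triangle in $U$, or a conflicting pair in $U$ together with a *probe*, which is an independent uniform point of $[0,1]$. The *deviation* of a member of a test is its probability of being the middle, minus $1/3$.

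A placement is *δ-fair* if all deviations have absolute value at most $\delta$. It is *symmetric* if, in every test with a probe, the two transactions have equal deviations. For example, giving the classes of a proper coloring independent uniform positions is 0-fair.

**Lemma 10.** Suppose a block is partitioned into sets that each have a δ-fair placement. Then it has a δ-fair lottery whose expected latency is at most the sum of their costs.

*Proof.* Draw the placements independently and concatenate all groups by position. Observation 1(b) bounds the latency. A triangle within one set is a test. If exactly two members share a set, the third acts as a probe. If all three lie in different sets, their positions are independent and uniform. ∎

### 5.3 Exact Fairness for One Band

We combine a cheap, slightly biased placement with an expensive one whose bias can be prescribed. The next two lemmas are proved in Appendix A.

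**Lemma 11 (Packing).** Let the integer $q$ be sufficiently large in terms of $k$. Let $U$ be a subset of a $k$-bounded block with $\mathrm{OPT}=1$, and suppose all its lengths are at most $q^{-1.1}$. Then $U$ has a symmetric $4q^{-2}$-fair placement of cost $O_k(1)$.

A graph is *$d$-degenerate* if its vertices can be listed so that each has at most $d$ earlier neighbors. Such a graph has a coloring with at most $d+1$ colors.

**Lemma 12 (Correction).** There is an absolute constant $c>0$ with the following property. Let $U$ have lengths at most $\Lambda$ and a $d$-degenerate conflict graph, where $d\ge1$. For each test, prescribe three deviations that sum to zero and have absolute value at most $cd^{-3/2}$. In tests with a probe, let the two transactions receive equal values. Then some placement of cost at most $4(d+1)\Lambda$ has exactly these deviations.

Degeneracy is controlled by the shortest length. If all lengths in $U$ are at least $1/W$, each object has at most $W$ writers in $U$. Charge each conflict to a transaction that accesses an object written by the other. Every subset $U'$ then spans at most $kW|U'|$ conflicts. Hence
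$$\text{the conflict graph of }U\text{ is }2kW\text{-degenerate.}\tag{3}$$

**Lemma 13.** In the setting of Lemma 11, suppose all lengths in $U$ lie in $[q^{-1.2},q^{-1.1}]$. For $q$ sufficiently large in terms of $k$, the set $U$ has a 0-fair placement of cost $O_k(1)$.

*Proof.* By (3), we can take $d=2kq^{1.2}$. Let $p=q^{-0.1}$. Use the placement of Lemma 11 with probability $1-p$. Otherwise use that of Lemma 12, prescribing $-(1-p)/p$ times the deviations of the first placement.

The prescribed values have absolute value at most $4q^{-1.9}$. For large $q$ this is below $cd^{-3/2}=c(2k)^{-3/2}q^{-1.8}$, so Lemma 12 applies. All deviations of the mixture vanish. The second placement adds at most $p\cdot4(d+1)q^{-1.1}\le4(2k+1)$ to the cost. ∎

*Proof of the upper bound in Theorem 8.* Choose a sufficiently large integer $q_0=q_0(k)$, and let $q_{i+1}=\lfloor q_i^{12/11}\rfloor$. Let $m=\min\{1/\varepsilon,n\}$, and let $h$ be the first index with $q_h\ge m$. Since $q_{i+1}\ge q_i^{1.05}$, we have $h=O(\log\log m)$. Partition the block by length.

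- *Lengths above $q_0^{-1.1}$.* By (3), these transactions need $O_k(1)$ colors. This gives a 0-fair placement of cost $O_k(1)$.
- *Lengths in $(q_{i+1}^{-1.1},q_i^{-1.1}]$, for each $0\le i<h$.* Lemma 13 applies, because $q_{i+1}^{1.1}\le q_i^{1.2}$.
- *Lengths at most $q_h^{-1.1}$.* If $m=n$, use singleton groups with independent positions. This is 0-fair and costs at most $1$. Otherwise use Lemma 11, whose deviations are at most $4/q_h^2\le\varepsilon$.

Lemma 10 yields an ε-fair lottery of slowdown $O_k(h+1)$. ∎

## 6 Uniform Lotteries and Batch Scheduling

**Theorem 14.** As $n\to\infty$,
$$\log n-4\log\log n-O(1)\le\rho^u(n)\le\log(n+1).$$
Moreover, $\rho^u_k(n)=\Theta(\log n)$ for every $k\ge2$, and this lower bound holds for blocks of transfers.

*Proof.* Lemma 6 gives the upper bounds. Both lower bounds use the following fact. If $\{s,t\}\cup Z$ is a clique of size $M+2$ with $|Z|=M$, a uniform lottery puts $s$ and $t$ in the same gap with probability $2/(M+2)$.

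**Transfers.** Take the transfer block with $N_j=4^j$ and $M=12L4^L$. It has $O(L^34^L)$ transactions. Call a member of $X_j$ *crowded* if it shares a gap of some $Z_{ij}$, $i<j$, with another member of $X_j$. The expected crowded fraction is at most $2LN_j/M\le1/6$.

Each member of $X_i$ shadows at most one uncrowded member of $X_j$. So $\mathbb E f_j\le1/6+\sum_{i<j}4^{i-j}\le1/2$. By (2), the slowdown is at least $L/4$, and we can take $L=\Omega(\log n)$.

**Arbitrary blocks.** Let $N=2^\lambda$ for an integer $\lambda\ge16$, and consider a row of $N$ cells. For each $0\le a\le\lambda$, split the row into segments of $2^a$ cells. A *standard interval* is a union of between $1$ and $\lambda$ consecutive segments of one size. There are at most $2N\lambda$ standard intervals, and their total length is at most $N\lambda(\lambda+1)^2/2\le N\lambda^3$.

Every nonempty interval $G$ of cells contains a standard interval $I(G)$ with
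$$|I(G)|\ge(1-4/\lambda)|G|.$$
If $|G|\le\lambda$, take $G$ itself. Otherwise let $s$ be the least power of two with $\lambda s\ge|G|$, and take all segments of size $s$ inside $G$. They miss fewer than $2s<4|G|/\lambda$ cells.

The block has a transaction of length $|I|$ for each standard interval $I$. Two of these conflict exactly when their intervals are disjoint. Add a clique $Z$ of $M=N\lambda^4$ transactions of length $1/M$ that conflict with everything. The block has at most $2N\lambda^4$ transactions, and $\mathrm{OPT}\le N+1$.

Call a standard interval *bad* if it shares its gap in $Z$ with a disjoint standard interval, and *good* otherwise. Each is bad with probability at most $4N\lambda/M=4/\lambda^3$. The total length $D$ of the bad intervals therefore satisfies $\mathbb E D\le4N$.

Fix the schedule. The good intervals in one gap intersect pairwise, so they have a common cell. For each gap that has good intervals, choose such a cell and add to its *weight* the length of the longest of them. Transactions in different gaps are comparable, so the total weight is at most $\mathrm{Lt}$. Also, every good interval $I$ contains a cell of weight at least $|I|$.

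Build a binary search tree on the cells, starting from the whole row. Given a nonempty interval $G$, choose a pivot cell in $I(G)$. If $I(G)$ is good, choose one of weight at least $|I(G)|$. Then recurse on the parts of $G$ to the left and right of the pivot.

The pivots are distinct. So are the intervals $I(G)$, because each contains a pivot that its descendants exclude, and unrelated nodes have disjoint intervals. Hence
$$\mathrm{Lt}+D\ge\sum_G|I(G)|\ge(1-4/\lambda)\sum_G|G|.$$
The last sum is the sum of the depths of the $N$ nodes, with the root at depth $1$. The $i$-th node in breadth-first order has depth at least $\log(i+1)$. The sum is thus at least $\log N!\ge N(\lambda-2)$.

It follows that $\mathbb E[\mathrm{Lt}]\ge N(\lambda-10)$, so the slowdown is at least $\lambda-11$. Taking the largest $\lambda$ with $2^{\lambda+1}\lambda^4\le n$ completes the proof. ∎

The *level schedule* of an ordered coloring [7] has the same reachability relation as directing every conflict toward the later color.

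**Corollary 15.** Over blocks of at most $n$ transactions, the worst ratio of optimal batch latency to $\mathrm{OPT}$ is $(1+o(1))\log n$. Moreover, there are blocks in which the level schedule of every coloring, averaged over the orders of its colors, has latency at least $(1-o(1))\log n\cdot\mathrm{OPT}$.

*Proof.* Ordering the colors at random gives a uniform lottery whose latency never exceeds the batch latency. Apply Theorem 14 and Lemma 6. ∎

## 7 Related Work

Hay and Friedman [7] introduced the model used here. They showed by examples that, for heterogeneous transactions, both minimal and minimal weighted colorings can give suboptimal schedules, depending on the order of the colors. They also observed that batch execution can be slower than graph scheduling. They did not bound these losses or study random schedules.

Random permutations have been proposed as a defense against reordering attacks by Alpos et al. [1] and Kavousi et al. [8]. Like Chen et al. [5], we count a sandwich even when its three transactions are not adjacent. The closest work on the performance cost of fairness is by Pugatsov, Ileri and Decouchant [12]. They measure experimentally how much validator profit is lost when a parallel scheduler must respect a prescribed fair order. In our setting the scheduler may choose any distribution that meets the fairness constraints. We know of no earlier latency bounds for this problem.

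In graph terms, optimal latency is interval coloring and optimal batch latency is max-coloring. Pemmaraju, Penumatcha and Raman [11] study both, and obtain logarithmic approximations on chordal graphs by grouping similar weights. A gap of logarithmic order between the two quantities follows from standard arguments. Corollary 15 supplies its leading constant. That gap alone gives no lower bound for lotteries, which need not use batches.

The quantity averaged in Lemma 3 is a variant of the two-sample Cramér–von Mises statistic [2]. The idea of removing a small bias exactly, by mixing in a distribution found through duality and hypercontractivity, comes from O'Donnell and Zhao [10]. Their bound depends on the total number of variables. Lemma 16 is a local version for edges and triangles that depends only on degeneracy. Its proof is in the spirit of algorithms that beat a random assignment on bounded-degree constraint systems [3].

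## 8 Discussion

In the worst case, a scheduler for heterogeneous blocks cannot combine exact fairness with constant slowdown, even for transfers. Approximate fairness is much cheaper. The shuffle of Lemma 5 can be applied to any order, including one found heuristically. It multiplies that order's latency by at most $q$ and leaves a bias of at most $2/(3q^2)$. On sufficiently large arbitrary blocks, this quadratic decay is the best possible.

Our lower bounds are asymptotic, and their constants are too weak to predict losses at current block sizes. The upper bounds use an optimal schedule and ideal common randomness, and we do not claim that the correction of Lemma 12 can be sampled efficiently. Fairness also bounds the risk for each given triple only. An attacker who submits many transactions has better odds even against a uniform lottery.

Three questions remain open: the constant in the $\varepsilon^{-1/2}$ trade-off, the dependence on $k$ in Theorem 8, and whether slowdown $O(\log\log n)$ suffices to order every four pairwise conflicting transfers uniformly.

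## A Missing Proofs from §5

### A.1 Proof of Lemma 11

We use two standard Chernoff bounds [6] for a sum $Y$ of independent variables in $[0,\Lambda]$. If $\mathbb E Y\le\mu$, then $\Pr[Y>2\mu]\le e^{-\mu/(3\Lambda)}$. If $\mathbb E Y\ge\mu$, then $\Pr[Y<\mu/2]\le e^{-\mu/(8\Lambda)}$.

**Labels and rounds.** There are $R=\lceil q^{0.05}\rceil$ rounds. In each round, mark every object *writable* or *read-only* by an independent fair coin. A transaction *fits* a round if the objects it writes are writable and the objects it only reads are read-only. This has probability at least $2^{-k}$. Two transactions that fit the same round can conflict only on an object that both write.

A transaction is *eligible* if it fits at least $2^{-k-1}R$ rounds. Every transaction independently chooses a uniform label in $\{1,\dots,q\}$. Every eligible transaction also independently chooses a uniform round among those it fits. Its *slot* is the pair of its label and its round.

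Given the marks, the writers of a fixed object that choose a fixed slot have expected total length at most $\mu=2^{k+1}/(qR)$. We *drop* a transaction if it is ineligible, or if, for some object it writes, the other writers that chose its slot have total length above $2\mu$. Conditioning on the marks and on its own slot for the second event, we find that it is dropped with probability at most
$$\exp(-2^{-k}R/8)+k\exp(-\mu q^{1.1}/3).$$
Both $R$ and $\mu q^{1.1}$ are at least $q^{0.05}$. So for large $q$ this probability is at most $q^{-2}$, and every length is at most $\mu$.

**Groups.** Run the undropped transactions of each slot greedily, starting a transaction whenever no conflicting one is running. A transaction waits at most $2k\mu$, so the slot has a timetable of span at most $3k\mu$. By Observation 1(c), it has an order of at most this latency.

For each label, form a group by concatenating its $R$ slots. These $q$ groups cost at most $3k\mu qR=3k2^{k+1}$ in total. The dropped transactions form one extra group, ordered as in an optimal order of the block. It costs at most $1$.

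**Positions.** Independently draw a uniform permutation $\pi$ of the labels and a uniform $\theta\in[0,1]$. The group with label $g$ receives position $(\pi(g)-\theta)/q$. The extra group receives an independent uniform position. Finally, reverse each group independently with probability $1/2$.

Condition on the groups. Each position is uniform, and the positions of any two groups are exchangeable. Two transactions in one group appear in either order with probability $1/2$. Thus we have a symmetric placement.

**Deviations.** Compare with the experiment in which each dropped transaction is appended to the group of its label before the reversals. On a given test, the two experiments differ with probability at most $3q^{-2}$.

In the modified experiment, the argument of Lemma 5 bounds the deviations of a triangle by $q^{-2}$ in absolute value. A probe is the middle with probability $\mathbb E|x_s-x_t|=1/3-1/(3q^2)$, and the two transactions $s,t$ share the remaining probability equally. The placement is therefore $4q^{-2}$-fair. ∎

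### A.2 Signs with Prescribed Moments

For a set $A$ of indices, write $s_A=\prod_{v\in A}s_v$.

**Lemma 16.** Let $H$ be a $d$-degenerate graph, with $d\ge1$. For each edge or triangle $A$, let $\beta_A$ be a real number with $|\beta_A|\le d^{-3/2}/500$. There are random signs $s_v\in\{-1,1\}$ with $\mathbb E s_v=0$ for every vertex and $\mathbb E s_A=\beta_A$ for every edge and triangle.

*Proof.* The vectors $(\mathbb E s_A)_A$ attainable by mean-zero signs form a compact convex set. Fix real weights $w_A$, and put $W_j=\sum_{|A|=j}|w_A|$ for $j=2,3$. By the separating hyperplane theorem, it suffices to find mean-zero signs with
$$V:=\sum_Aw_A\,\mathbb E s_A\ge\frac{W_2+W_3}{500\,d^{3/2}}.\tag{4}$$

List the vertices so that each has at most $d$ earlier neighbors. Let $\xi_v$ be independent uniform signs. Define
$$P_{v,j}=\sum_{|A|=j,\ v\text{ last in }A}w_A\,\xi_{A\setminus\{v\}}.$$
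This polynomial has mean zero, degree at most $j-1$, and at most $d^{j-1}$ terms. Every polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\|f\|_2\le e^r\|f\|_1$ [9, Theorem 9.22]. With the Cauchy–Schwarz inequality, this gives
$$\sum_v\mathbb E|P_{v,2}|\ge\frac{W_2}{3\sqrt d},\qquad\sum_v\mathbb E|P_{v,3}|\ge\frac{W_3}{8d}.$$

Make each vertex *active* independently with probability $p=1/(10\sqrt d)$. An inactive vertex takes $s_v=\xi_v$. Given $\xi$, each active vertex independently takes a sign of mean $F_v(\xi)$. Here $F_v$ is a mean-zero function with values in $[-1,1]$ that depends only on earlier neighbors of $v$. Then $\mathbb E s_v=0$.

If the last vertex $v$ of $A$ is inactive, the conditional mean of $s_A$ is zero, since no other factor depends on $\xi_v$. We now make two choices of the functions $F_v$.

*First choice.* Let $F_v=\operatorname{sgn}P_{v,2}$, with $\operatorname{sgn}0=0$. This is odd under $\xi\mapsto-\xi$, so all triangle moments vanish. An edge $\{u,v\}$ with $v$ last has moment $p(1-p)\mathbb E[F_v\xi_u]$, up to an error of at most $p^2$. Hence
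$$V\ge\Big(\frac{p(1-p)}{3\sqrt d}-p^2\Big)W_2\ge\frac{W_2}{50d}.$$

*Second choice.* Let $F_v=(\operatorname{sgn}P_{v,3}-\mathbb E\operatorname{sgn}P_{v,3})/2$. This function is even, and $\mathbb E[F_vP_{v,3}]=\mathbb E|P_{v,3}|/2$. By parity, $s_A$ has conditional mean zero whenever exactly one vertex of $A$ is inactive.

Edge moments are therefore at most $p^2$ in absolute value. A triangle $A$ with $v$ last has moment $p(1-p)^2\mathbb E[F_v\xi_{A\setminus\{v\}}]$, up to an error of at most $p^3$. Hence
$$V\ge\Big(\frac{p(1-p)^2}{16d}-p^3\Big)W_3-p^2W_2\ge\frac{W_3}{250\,d^{3/2}}-\frac{W_2}{100d}.$$

The equal mixture of the two distributions satisfies (4). ∎

### A.3 Proof of Lemma 12

Let $H$ have vertex set $U\times\{1,2\}$, with $(a,i)$ adjacent to $(b,j)$ whenever $a$ and $b$ are distinct conflicting transactions. This graph is $2d$-degenerate. We will choose mean-zero signs $s_{t,i}$ on its vertices.

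Let $\varphi$ and $\psi$ take the values $(-1,-1,1,1)$ and $(-1,1,1,-1)$, respectively, on the four quarters of $[0,1]$. Given the signs, each transaction $t$ independently chooses a quarter according to the density
$$1+\tfrac12(s_{t,1}\varphi+s_{t,2}\psi).\tag{5}$$

Fix a proper coloring with at most $d+1$ colors. Transactions with the same color and quarter form a group, which receives an independent uniform position in that quarter. The groups are conflict-free, so the cost is at most $4(d+1)\Lambda$.

Members of a clique have different colors. Given the signs, their positions are therefore independent with densities (5). Since the signs have mean zero, each position is uniform.

Prescribe $\mathbb E[s_{a,1}s_{b,1}]=4\alpha_{ab}$ for each conflicting pair. Prescribe $\mathbb E[s_{t,2}s_{a,1}s_{b,1}]=8\gamma_{t;ab}$ for each member $t$ of each triangle $\{t,a,b\}$. Set all other edge and triangle moments of $H$ to zero. A conflicting pair then has joint density $1+\alpha_{ab}\varphi(x_a)\varphi(x_b)$. A triangle has joint density
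$$1+\sum_t\big(\alpha_{ab}+\gamma_{t;ab}\,\psi(x_t)\big)\varphi(x_a)\varphi(x_b),$$
where $t$ ranges over its members and $a,b$ are the other two.

The probability that $t$ is the middle equals $\frac12\big(1-\mathbb E[\operatorname{sgn}(x_t-x_a)\operatorname{sgn}(x_t-x_b)]\big)$. Put
$$\Phi(y)=\int_0^1\varphi(x)\operatorname{sgn}(y-x)\,dx=-2\min\{y,1-y\}.$$
Then $\int_0^1\Phi^2=1/3$ and $\int_0^1\psi\Phi^2=1/4$. Each nonconstant term of the density has integral zero and is symmetric in $a$ and $b$. Its contributions to the three deviations are thus as follows.

| Term | $t$ | $a$ | $b$ |
|---|---|---|---|
| $\varphi(x_a)\varphi(x_b)$ | $-1/6$ | $1/12$ | $1/12$ |
| $\psi(x_t)\varphi(x_a)\varphi(x_b)$ | $-1/8$ | $1/16$ | $1/16$ |

The first row also applies when $t$ is a probe. Set $\alpha_{ab}$ to $-6$ times the deviation prescribed for the probe of the pair $\{a,b\}$. This settles all tests with a probe.

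For a triangle, subtract the contributions of the $\alpha$ terms from its prescribed deviations. The remainders $r_t$ sum to zero. Setting $\gamma_{t;ab}=-16r_t/3$ adds exactly $\frac23r_t-\frac13(r_a+r_b)=r_t$ to the deviation of $t$, as required.

Every prescribed moment is bounded in absolute value by an absolute constant times $cd^{-3/2}$. For sufficiently small $c$, Lemma 16 applied to $H$ provides the signs. ∎
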